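\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{note}[theorem]{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathit{value}}
\DeclareMathOperator{\supp}{supp}

\title{Completely Positive Programs for Moment Bounds on the Maximum of Random Quadratics: Exactness without Regularity and Cones of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unluturk, Padmanabhan and Natarajan recently expressed the largest expected maximum of $K$ quadratics in $n$ random variables as a conic program with $K$ matrix blocks, for three supports and one family of moment constraints. We give an exact completely positive program for every mixed-binary polyhedral support and every convex set of first and second moments. No interior point, boundedness or feasibility assumption is made, and for rational data with linear moment constraints the program is built in polynomial time. The usual formulation can fail in this generality, and we characterize when it is exact. We also merge the $K$ blocks into one. For the three original supports the total order falls from at least $K(n+1)$ to $(1+o(1))n\sqrt K$, and the leading constant is best possible.
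\end{abstract}

\section{Introduction}

Let $\tilde\xi$ be a random vector in $\R^n$. Given symmetric matrices $A_k$, vectors $b_k$ and scalars $c_k$, consider the loss $f(\xi)=\max_{k\in[K]}(\xi^TA_k\xi+b_k^T\xi+c_k)$. We call the $K$ quadratics its \emph{pieces}. This paper concerns the moment bound
\begin{equation}\label{P}\tag{P}
\sup_{\mathbb P\in\cP}\ \E_{\mathbb P}\big[f(\tilde\xi)\big],
\end{equation}
where the ambiguity set $\cP$ restricts the support and the first two moments of $\tilde\xi$.

Unluturk, Padmanabhan and Natarajan \cite{UPN} treat the constraints
\begin{equation}\label{eq:UPN}
\E[\tilde\xi]=\mu,\qquad \E[\tilde\xi_i^2]=\Sigma_{ii}\ \ (i\in[n]),\qquad \E[\tilde\xi_i\tilde\xi_j]\ge\Sigma_{ij}\ \ (i\ne j).
\end{equation}
Their main result is that, when $\cP$ is nonempty, \eqref{P} has the value of a conic program with one block per piece. The blocks are completely positive of order $2n+1$ for the support $\{0,1\}^n$, completely positive of order $n+1$ for $\R^n_+$, and positive semidefinite of order $n+1$ for $\R^n$. We improve both the scope and the size of this reformulation.

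\medskip\noindent\textbf{Motivation}
In distributionally robust optimization the pieces depend on a decision, and \eqref{P} is the inner problem. One therefore wants a formulation whose constraints do not involve the pieces and whose objective is linear in them. Models also mix discrete and continuous quantities, and they fix some cross moments while bounding others. Constraints such as mutual exclusion or a known total place the moments on the boundary of the moment cone. On an unbounded support, a conic program may then use mass at infinity that no feasible distribution can imitate, and return a wrong value.

\medskip
We prove the following.
\begin{enumerate}
\item For every mixed-binary polyhedral support and every convex set of moment matrices, \eqref{P} has an exact completely positive formulation whose blocks have about twice the usual order (Theorem~\ref{thm:main}). It contains one parameter, which does not depend on the pieces. For rational data with linear moment constraints, an exact formulation can be written down in polynomial time (Theorem~\ref{thm:rational}).
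\item The usual formulation can have a gap on $\R^6_+$, even with two linear pieces and fully specified, feasible moments (Lemma~\ref{lem:gap}). Theorem~\ref{thm:iff} gives a necessary and sufficient condition for it to be exact. The theorems of \cite{UPN} follow, together with their extension to mixed supports (Corollary~\ref{cor:UPN}).
\item In all these programs the $K$ blocks can be replaced by one (Theorem~\ref{thm:one}). In the setting of \cite{UPN} its order is $(1+o(1))n\sqrt K$ as $n,K\to\infty$. No formulation that keeps the moments in the constraints and the pieces in the objective has total order below $n\sqrt K$ (Theorem~\ref{thm:lower}; for Bernoulli support we assume $K\le 2^n/(n+1)^4$).
\end{enumerate}

Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:form} presents the formulations and Section~\ref{sec:tight} proves that they are tight. Section~\ref{sec:num} has examples, and Section~\ref{sec:conc} concludes.

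\medskip\noindent\textbf{Notations:}
We write $[K]=\{1,\dots,K\}$, $\one$ for the all-ones vector, $\supp v$ for the set of indices at which $v$ is nonzero, and $\mathbb I(\cdot)$ for an indicator. The space of symmetric matrices of order $p$ is $\mathbb S_p$, and $A\bullet B=\operatorname{trace}(A^TB)$. The optimal value of a program is $\val(\cdot)\in[-\infty,\infty]$, with $\sup\emptyset=-\infty$. Homogenized vectors are indexed from $0$. We put
\[
Q_k=\begin{pmatrix}c_k&b_k^T/2\\ b_k/2&A_k\end{pmatrix},\qquad F(h)=\max_{k\in[K]}h^TQ_kh\quad(h\in\R^{n+1}),
\]
so that $f(\xi)=F(1,\xi)$.

\section{Literature Review}\label{sec:lit}

\subsection{The Completely Positive Cone and Conic Lifts}

The completely positive cone $C_p$ consists of the finite sums of matrices $vv^T$ with $v\in\R^p_+$. Its membership problem is NP-hard \cite{DG}. Burer \cite{Burer} showed that linear, binary and complementarity conditions on all the factors $v$ can be imposed by linear equations on their sum. We use his device throughout. The rotation in Proposition~\ref{prop:rotate} is a standard operation on completely positive factorizations. In particular, Dickinson \cite{Dickinson} showed that one positive factor and full rank suffice for a matrix to be interior to $C_p$.

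Ramana \cite{Ramana} removed regularity assumptions from semidefinite duality by adding auxiliary blocks, and Netzer \cite{Netzer} studied semidefinite lifts of sets that are not closed. Our auxiliary vectors have a similar purpose. To generate very small constants we use the repeated squaring in Khachiyan's example; see \cite{PT}.

Fiorini, Massar, Patra and Tiwary \cite{FMPT} measure a completely positive lift by the order of its cone. With several blocks we use the sum of their orders. The closest precedent for our square root saving is the work of Anthony, Boros, Crama and Gruber \cite{ABCG}. They reduce binary polynomials to quadratics by splitting each monomial into two factors, and they prove matching lower bounds by counting dimensions. We adapt both ideas. Our construction also handles continuous variables and attains the sharp constant. Selecting an alternative by its binary code is an idea from integer programming \cite{VN}.

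\subsection{Moment Bounds in Distributionally Robust Optimization}

Natarajan, Teo and Zheng \cite{NTZ} gave a completely positive formulation for the expected value of a mixed 0--1 linear program with nonnegative random costs and two known moments. Hanasusanto and Kuhn \cite{HK} developed copositive formulations over Wasserstein balls. Burer, Natarajan and Willemsen \cite{BNW} study the constraints \eqref{eq:UPN} on $[0,1]^n$. Semidefinite formulations for piecewise quadratic losses are surveyed in \cite{KSW}.

On an unbounded support the set of moment matrices need not be closed \cite{FN}, and this is customarily handled by an interior point condition. For $\R^n_+$, the argument in \cite{UPN} builds distributions that satisfy the moment constraints only in the limit. Lemma~\ref{lem:gap} shows that such an argument does not by itself give tightness. The theorem stated there is nevertheless correct, as Corollary~\ref{cor:UPN} confirms. We are not aware of an earlier polynomial-size formulation that is exact for all linear moment constraints, even on $\R^n_+$.

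\section{Conic Programming Reformulations}\label{sec:form}

A \emph{complementarity cone} is a set
\[
V=\{v\in\R^p_+:\ Ev=0,\ \ v_iv_j=0\ \text{ for all }(i,j)\in\mathcal E\},
\]
where $E$ is a matrix and $\mathcal E$ is a set of index pairs. Let $W$ be the symmetric matrix of the form $\|Ev\|^2+\sum_{(i,j)\in\mathcal E}v_iv_j$, and set
\[
\cF(V)=\{Y\in C_p:\ W\bullet Y=0\}.
\]
The form is nonnegative on $\R^p_+$ and vanishes there exactly on $V$. Hence, as in \cite{Burer}, $\cF(V)$ is the set of finite sums of matrices $vv^T$ with $v\in V$.

We allow every support of the form
\begin{equation}\label{eq:support}
\Xi=\{\xi\in\R^n:\ (1,\xi)=Pv\ \text{ for some }v\in V\},
\end{equation}
where $V$ is a complementarity cone and the matrix $P$ satisfies $(Pv)_0=v_0$. In the \emph{standard description}, a coordinate in $\R_+$ is one variable and a coordinate in $\R$ is a difference of two. A coordinate in $[0,1]$ is a variable $v_i$ with a slack $\bar v_i$ such that $v_i+\bar v_i=v_0$. For a binary coordinate we add $v_i\bar v_i=0$. Further slacks express linear inequalities, so \eqref{eq:support} covers all mixed-binary polyhedra and their projections.

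Let $\cX\subseteq\{X\in\mathbb S_{n+1}:X_{00}=1\}$ be any convex set. The ambiguity set is
\begin{equation}\label{eq:amb}
\cP=\Big\{\mathbb P\text{ on }\Xi:\ \E_{\mathbb P}\|\tilde\xi\|^2<\infty,\ \ \E_{\mathbb P}\big[(1,\tilde\xi)(1,\tilde\xi)^T\big]\in\cX\Big\}.
\end{equation}
The usual formulation reads
\begin{equation}\label{CPP}\tag{CPP}
\sup\Big\{\sum_{k\in[K]}Q_k\bullet PY_kP^T:\ \ \sum_{k\in[K]}PY_kP^T\in\cX,\ \ Y_1,\dots,Y_K\in\cF(V)\Big\}.
\end{equation}
For the standard description of $\{0,1\}^n$, the cone $P\cF(V)P^T$ is generated by the matrices $(1,\xi)(1,\xi)^T$ with binary $\xi$. For $\R^n_+$ it is $C_{n+1}$, and for $\R^n$ it is the positive semidefinite cone. Thus, under \eqref{eq:UPN}, \eqref{CPP} is equivalent to the programs of \cite{UPN}.

We compare \eqref{P} and \eqref{CPP} through their factors. A \emph{feasible family} is a finite list of vectors $v^t\in V$ with $\sum_t(Pv^t)(Pv^t)^T\in\cX$. Its \emph{value} is $\sum_tF(Pv^t)$. It is \emph{proper} if $v^t_0>0$ for all $t$.

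\begin{lemma}\label{lem:family}
$\val\eqref{CPP}$ is the supremum of the values of all feasible families, and $\val\eqref{P}$ is the supremum of the values of the proper ones. In particular, $\val\eqref{P}\le\val\eqref{CPP}$.
\end{lemma}

\begin{proof}
Factoring the blocks of a feasible point of \eqref{CPP} gives a feasible family of at least the same value. Conversely, each member $v^t$ of a feasible family can be placed in a block $k$ that attains $F(Pv^t)$.

A proper feasible family defines a distribution in $\cP$ that gives mass $(v_0^t)^2$ to the point $(1,\xi)=Pv^t/v^t_0$. Its expected loss is the value of the family. Conversely, let $\mathbb P\in\cP$. The mean of an integrable random vector lies in the convex hull of its values (Richter's theorem; see \cite{Schmudgen}). Apply this to $(\tilde h\tilde h^T,F(\tilde h))$ with $\tilde h=(1,\tilde\xi)$. We obtain finitely many points $\xi^t\in\Xi$ and probabilities $\pi_t>0$ with the same moment matrix and expected loss as $\mathbb P$. Choose $v^t\in V$ with $Pv^t=\sqrt{\pi_t}\,(1,\xi^t)$.
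\end{proof}

We first show that a new formulation is needed.

\begin{lemma}\label{lem:gap}
For $\Xi=\R^6_+$ and $f(\xi)=\max\{0,\,-\xi_1+\xi_2-2\xi_4+\xi_6\}$, there is a one-point set $\cX=\{X\}$ such that $\val\eqref{P}=0$ and $\val\eqref{CPP}=1/6$.
\end{lemma}

\begin{proof}
Here $V=\R^7_+$ and $P=I$. For $z\in\{0,1\}^3$ let $|z|=\one^Tz$ and $h_z=(|z|,z,\one-z)$. Put $X=\frac1{12}\sum_{|z|\text{ odd}}h_zh_z^T$, so that $X_{00}=1$. A member $v$ of a feasible family lies in the range of $X$. Therefore
\[
v_0=v_1+v_2+v_3,\qquad v_1+v_4=v_2+v_5=v_3+v_6.
\]
Also $v_iv_{i+3}=0$ for $i\in[3]$, because $X_{i,i+3}=0$. So $v$ is a nonnegative multiple of some $h_z$, and the family gives a decomposition $X=\sum_z\omega_zh_zh_z^T$ with $\omega\ge0$.

As functions of $z$, the entries of $h_zh_z^T$ span the seven-dimensional space of multilinear polynomials of degree at most two. Up to scale, the only linear relation among the eight matrices is thus $\sum_z(-1)^{|z|}h_zh_z^T=0$. The decompositions of $X$ are therefore given by $\omega_z=\theta$ for even $|z|$ and $\omega_z=\frac1{12}-\theta$ for odd $|z|$, with $0\le\theta\le\frac1{12}$.

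We have $F(h_z)=|z|\max\{0,z_1+z_2-z_3-1\}$, which is $2$ at $z=(1,1,0)$ and $0$ elsewhere. So the family has value $2\theta$. Since $h_{(0,0,0)}$ has zeroth coordinate $0$, a proper family must have $\theta=0$. The four odd vectors $h_z/\sqrt{12}$ form such a family. Lemma~\ref{lem:family} completes the proof.
\end{proof}

Bounding the support does not repair \eqref{CPP}, since mass at infinity is sometimes needed for the correct value (see Section~\ref{sec:num}). Instead we require each factor $v$ to lie below a second vector $w$. The vectors $w$ must describe a feasible distribution with bounded support, but they do not enter the objective.

\subsection{General Moment Constraints}

Fix $\epsilon>0$. Use nonnegative variables $(v,v',s)\in\R^{2p+1}_+$ and write $w=v+v'$. Let $V_\epsilon$ be defined by
\begin{equation}\label{eq:Veps}
Ev=Ev'=0,\qquad w_iw_j=0\ \ \big((i,j)\in\mathcal E\big),\qquad w_0=\epsilon\,\one^Tw+s.
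\end{equation}
Each condition $w_iw_j=0$ splits into four conditions on pairs of variables, so $V_\epsilon$ is a complementarity cone. Its elements correspond to the pairs $v,w\in V$ with $v\le w$ and $w_0\ge\epsilon\one^Tw$. Define $P_1(v,v',s)=Pv$ and $P_2(v,v',s)=Pw$. Our formulation is
\begin{equation}\label{CPPe}\tag{CPP$_\epsilon$}
\begin{aligned}
\sup\quad&\sum_{k\in[K]}Q_k\bullet P_1Y_kP_1^T\\
\text{s.t.}\quad&\sum_{k\in[K]}P_1Y_kP_1^T\in\cX,\\
&\sum_{k\in[K]}P_2Y_kP_2^T\in\R_+\cX,\\
&Y_1,\dots,Y_K\in\cF(V_\epsilon),
\end{aligned}
\end{equation}
where $\R_+\cX=\{\lambda X:\lambda\ge0,\ X\in\cX\}$ is a convex cone. Since $w_0\ge v_0$, the first constraint forces the matrix in the second to have $(0,0)$ entry at least $1$.

\subsection{Rational Data}\label{sec:rat}

Suppose that $E$ and $P$ are rational and that
\begin{equation}\label{eq:poly}
\cX=\{X\in\mathbb S_{n+1}:\ X_{00}=1,\ \ G_l\bullet X\le0\ \text{ for all }l\}
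\end{equation}
for finitely many rational matrices $G_l$. Any rational linear equations and inequalities on the moments can be written this way. The second constraint of \eqref{CPPe} then becomes $G_l\bullet\sum_kP_2Y_kP_2^T\le0$ for all $l$.

We will take $\epsilon=2^{-2^L}$ with $L$ polynomial in the input length. This number has too many digits to be a coefficient, so we impose it indirectly.

\begin{lemma}\label{lem:square}
Let $\gamma>0$, $\alpha\ge0$ and $L\ge1$. Then $\beta\ge\gamma^{2^L}\alpha$ if and only if there are numbers $r_0=\gamma\alpha,\ r_1,\dots,r_{L-1},\ r_L=\beta$ with
\[
\begin{pmatrix}\alpha&r_{j-1}\\ r_{j-1}&r_j\end{pmatrix}\in C_2\qquad(j\in[L]).
\]
\end{lemma}

\begin{proof}
A matrix of order two is completely positive exactly when it is nonnegative and positive semidefinite. For $\alpha>0$ the conditions say $r_j/\alpha\ge(r_{j-1}/\alpha)^2$ for all $j$. For $\alpha=0$ they say $r_0=\dots=r_{L-1}=0$ and $r_L\ge0$.
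\end{proof}

Replace the last equation of \eqref{eq:Veps} by $w_0=y+s$, where $y\ge0$ is a new variable, and write $\sigma=\one^Tw$. Let $\lambda_{\sigma\sigma}$, $\lambda_{\sigma y}$ and $\lambda_{yy}$ be the sums of $\sigma^2$, $\sigma y$ and $y^2$ over the factors of all blocks. These are linear functions of $\sum_kY_k$. Add a scalar variable $e$ and the constraints
\begin{equation}\label{eq:gadget}
e\ge(1/4)^{2^L}\lambda_{\sigma\sigma},\qquad 2\lambda_{\sigma y}\ge2^{2^L}(\lambda_{yy}+e),
\end{equation}
each written by means of Lemma~\ref{lem:square}. Call the resulting program (CPP-R). It has $K$ blocks of order $2p+2$ and $2L$ blocks of order two.

A suitable $e$ exists exactly when $\lambda_{yy}-2\epsilon\lambda_{\sigma y}+\epsilon^2\lambda_{\sigma\sigma}\le0$. The left side is the sum of $(y-\epsilon\sigma)^2$ over all factors. So \eqref{eq:gadget} says that every factor has $y=\epsilon\sigma$, and (CPP-R) is equivalent to \eqref{CPPe} with $\epsilon=2^{-2^L}$.

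\subsection{One Cone for All Pieces}\label{sec:one}

After renaming the cone and the matrix, each program above has the form
\begin{equation}\label{eq:generic}
\sup\Big\{\sum_{k\in[K]}Q_k\bullet PY_kP^T:\ \ \sum_{k\in[K]}Y_k\in\mathcal Y,\ \ Y_1,\dots,Y_K\in\cF(V)\Big\},
\end{equation}
where $V\subseteq\R^p_+$ and the set $\mathcal Y$ does not depend on the pieces. We will store the moments of different pieces in different entries of one matrix. The positions follow the lines of a finite affine plane.

Let $q$ be the least prime with $q^2\ge K$. After repeating pieces if necessary, index them by the pairs $k=(\alpha,\beta)\in\{0,\dots,q-1\}^2$. Put
\[
N=n+2,\qquad g=\lceil N/q\rceil,\qquad d=\lceil N/g\rceil\le\min\{q,N\},\qquad \ell=\lceil\log_2q\rceil.
\]
Write each $i\in\{0,\dots,N-1\}$ as $i=t(i)g+r(i)$ with $0\le r(i)<g$, so that $0\le t(i)<d$. Define $a_t(k)=(\alpha+t\beta)\bmod q$. Because $q$ is prime and $d\le q$,
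\begin{equation}\label{eq:two}
\text{any two entries of the list }a_0(k),\dots,a_{d-1}(k),\beta\text{ determine }k.
\end{equation}

Besides $v\in V$, take nonnegative variables $u_{i,a}$ and $\bar u_{r,a}$ for $0\le i<N$, $0\le r<g$ and $0\le a<q$. Abbreviate
\[
x_i=\sum_au_{i,a},\qquad \bar x_r=\sum_{i:\,r(i)=r}x_i,\qquad Tx=(x_0-x_{n+1},\dots,x_n-x_{n+1}).
\]
The matrix $T$ maps $\R^N_+$ onto $\R^{n+1}$.

A \emph{switch} is a pair of nonnegative variables $(z^0,z^1)$ with $z^0+z^1=\one^Tx$ and $z^0z^1=0$. Take switches $z_{t,j}$ for $t\in\{0,\dots,d-1,*\}$ and $0\le j<\ell$, and switches $\zeta_t$ for $1\le t<d$. Put $R_t=\sum_j2^jz^1_{t,j}$, and let $a[j]$ be the $j$th binary digit of $a$. For all values of the indices, impose
\begin{align}
&Tx=Pv,\qquad \sum_a\bar u_{r,a}=\bar x_r,\label{S1}\tag{S1}\\
&R_t=R_{t-1}+R_*-q\,\zeta^1_t\qquad(1\le t<d),\label{S2}\tag{S2}\\
&u_{i,a}\,z_{t(i),j}^{1-a[j]}=0,\qquad \bar u_{r,a}\,z_{*,j}^{1-a[j]}=0.\label{S3}\tag{S3}
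\end{align}
This defines a complementarity cone $\widehat V$. Its number of variables is
\begin{equation}\label{eq:order}
m=p+q(N+g)+2\big((d+1)\ell+d-1\big).
\end{equation}

For $k=(\alpha,\beta)$ define an $N\times N$ matrix $\Lambda^k$ of quadratic forms by
\[
\Lambda^k_{ij}=\begin{cases}
u_{i,a_{t(i)}(k)}\,u_{j,a_{t(j)}(k)},& t(i)\ne t(j),\\[4pt]
u_{i,a_{t(i)}(k)}\,\bar u_{r(j),\beta}-\displaystyle\sum_{j'\ne j:\ r(j')=r(j)}\Lambda^k_{ij'},& t(i)=t(j).
\end{cases}
\]
Every term in the last sum belongs to the first case. Let $\widehat Q$ be the symmetric matrix of the form $\sum_k(T^TQ_kT)\bullet\Lambda^k$. It is linear in the pieces. The merged formulation is
\begin{equation}\label{CPP1}\tag{CPP-1}
\sup\big\{\widehat Q\bullet\widehat Y:\ \ \widehat Y_{vv}\in\mathcal Y,\ \ \widehat Y\in\cF(\widehat V)\big\},
\end{equation}
where $\widehat Y_{vv}$ is the principal submatrix indexed by the variables $v$.

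\section{Tightness Proofs}\label{sec:tight}

\subsection{Tightness without Regularity}

Call $w\in V$ an \emph{anchor} if it is a member of some proper feasible family. Call $v\in V$ \emph{anchored} if $\supp v\subseteq\supp w$ for some anchor $w$. Anchored mass at infinity can be imitated by distributions that satisfy the moment constraints exactly.

\begin{proposition}\label{prop:rotate}
If every member of a feasible family with zeroth coordinate $0$ is anchored, then the value of the family is at most $\val\eqref{P}$.
\end{proposition}

\begin{proof}
Let $v^1,\dots,v^r$ be the members with zeroth coordinate $0$. If $r=0$, apply Lemma~\ref{lem:family}. Otherwise choose, for each $j\in[r]$, a proper feasible family $\cW_j$ with a member $w^j$ such that $\supp v^j\subseteq\supp w^j$.

Fix $\eta\in(0,1)$. Scale the given family by $\sqrt{1-\eta}$, scale each $\cW_j$ by $\sqrt{\eta/r}$, and concatenate the $r+1$ lists. The result is a feasible family because $\cX$ is convex. Its value tends to that of the given family as $\eta\downarrow0$.

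The new list contains $r$ disjoint pairs $(v,w)$, the scaled copies of $(v^j,w^j)$. Replace each pair by
\[
v\cos\theta+w\sin\theta,\qquad w\cos\theta-v\sin\theta.
\]
The sum of the two outer products is still $vv^T+ww^T$. For small $\theta>0$, both vectors are nonnegative, lie in the kernel of $E$, and have the same support as $w$. So they belong to $V$ and have positive zeroth coordinate. We have obtained a proper feasible family, whose value is at most $\val\eqref{P}$. Since $F$ is continuous, it remains to let $\theta\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Xi$ be any set of the form \eqref{eq:support}, and let $\cP$ be given by \eqref{eq:amb} for any convex $\cX$.
\begin{enumerate}
\item For every $\epsilon>0$, $\val\eqref{CPPe}\le\val\eqref{P}$.
\item There is $\epsilon_0>0$, depending only on $V$, $P$ and $\cX$, such that $\val\eqref{CPPe}=\val\eqref{P}$ for all $\epsilon\in(0,\epsilon_0]$, all $K$ and all pieces.
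\end{enumerate}
\end{theorem}

\begin{proof}
(i) Factor the blocks of a feasible point. This gives pairs $v^t\le w^t$ in $V$ with $w^t_0\ge\epsilon\one^Tw^t$. The $v^t$ form a feasible family whose value is at least the objective value. The second constraint gives $\sum_t(Pw^t)(Pw^t)^T=\lambda X$ with $X\in\cX$ and $\lambda\ge1$. Every nonzero $w^t$ has $w_0^t>0$, so the nonzero vectors $w^t/\sqrt\lambda$ form a proper feasible family. Hence every $v^t$ is anchored, and Proposition~\ref{prop:rotate} applies.

(ii) If $\cP$ is empty, both values are $-\infty$ by (i). Assume it is not. For every index set $S$ that is the support of an anchor, fix a proper feasible family $\cW_S$ and a member $w^S$ of it with support $S$. There are finitely many sets $S$, so
\begin{equation}\label{eq:eps0}
\epsilon_0=\min_S\ \min_{w\in\cW_S}\ \frac{w_0}{\one^Tw}>0.
\end{equation}

Let $\epsilon\le\epsilon_0$, and let $(v^t)$ be any proper feasible family. Each $v^t$ is an anchor. Put $S_t=\supp v^t$ and choose $\lambda_t>0$ with $v^t\le\lambda_tw^{S_t}$. For each $t$ take the following pairs $(v,w)$:
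\[
(v^t,\ \lambda_tw^{S_t}),\qquad\text{and}\qquad(0,\ \lambda_tw)\ \text{ for every other member $w$ of }\cW_{S_t}.
\]
By \eqref{eq:eps0}, each pair defines an element of $V_\epsilon$. Add the outer product of that element to a block $k$ that attains $F(Pv)$.

The matrix in the first constraint of \eqref{CPPe} is then $\sum_t(Pv^t)(Pv^t)^T\in\cX$. The matrix in the second is
\[
\sum_t\lambda_t^2\sum_{w\in\cW_{S_t}}(Pw)(Pw)^T,
\]
which is a positive combination of elements of $\cX$. So the point is feasible, and its objective value is $\sum_tF(Pv^t)$. By Lemma~\ref{lem:family}, $\val\eqref{CPPe}\ge\val\eqref{P}$.
\end{proof}

To bound $\epsilon_0$ we use the following consequence of the explicit radius bounds of Basu and Roy \cite{BR}. There is an absolute integer constant $\kappa$ with this property: if a polynomial of degree at most four in $\nu$ variables, with integer coefficients of bit size at most $\tau$, has a real zero, then it has one of norm at most $2^{\tau2^{\kappa\nu}}$.

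\begin{theorem}\label{thm:rational}
Let $E$ and $P$ be rational, and let $\cX$ be given by \eqref{eq:poly}. One can compute an integer $L$, bounded by a polynomial in the encoding length of these data, such that $\val(\textup{CPP-R})=\val\eqref{P}$ for all $K$ and all pieces. For rational pieces, \textup{(CPP-R)} can be written down in polynomial time. It is feasible if and only if $\cP$ is nonempty.
\end{theorem}

\begin{proof}
Let $S$ be the support of an anchor, and take a proper feasible family containing it. Keep that member. By Carath\'eodory's theorem for cones, the others can be rescaled or deleted so that at most $\binom{n+2}2$ of them remain and the moment matrix is unchanged. So for some $J\le\binom{n+2}2+1$ the following system in $w^1,\dots,w^J$ and $\rho$ has a solution:
\begin{gather*}
w^t\in V,\quad w^t_0>0,\quad \rho\,w_0^t\ge\one^Tw^t\quad(t\in[J]),\qquad \supp w^1=S,\\
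\sum_t(w^t_0)^2=1,\qquad \sum_t(Pw^t)^TG_l(Pw^t)\le0\quad\text{for all }l.
\end{gather*}
All conditions have degree at most two, and each strict inequality says that a nonnegative variable is nonzero.

Using a new variable $y$ each time, write $w^t_i\ne0$ as $w^t_iy=1$ and a weak inequality $\phi\ge0$ as $\phi=y^2$. Clear denominators and sum the squares of all the residuals. This gives one integer polynomial of degree at most four that has a real zero. Its number of variables and its bit size are at most $\nu$ and $\tau$, where $\nu$ and $\tau$ are fixed polynomials in the encoding length and do not depend on $S$.

Put $L=\kappa\nu+\tau$. By the radius bound, the system has a solution with $\rho\le2^{2^L}$. Use this solution as $\cW_S$. Then \eqref{eq:eps0} gives $\epsilon_0\ge2^{-2^L}$, and the claims follow from Theorem~\ref{thm:main} and Section~\ref{sec:rat}. If there is no anchor, then $\cP$ is empty and Theorem~\ref{thm:main}(i) shows that (CPP-R) is infeasible.
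\end{proof}

\begin{note}
Appending coordinates to $\xi$ covers further models. For example, let $f(\xi)=\max_{z\in\mathcal Z}\xi^Tz$, where $\mathcal Z$ is a nonempty bounded mixed-binary polyhedron, as in \cite{NTZ}. This is the case $K=1$ on the support $\Xi\times\mathcal Z$, with no constraint on the moments that involve $z$. Theorems~\ref{thm:main} and~\ref{thm:rational} therefore apply to it, including for moments on the boundary.
\end{note}

\subsection{Tightness of the Usual Formulation}

Let $H=\{\pm Pv:\ v\in V\text{ is anchored}\}$.

\begin{theorem}\label{thm:iff}
Let $\cP$ be nonempty. Then $\val\eqref{CPP}=\val\eqref{P}$ for all $K$ and all pieces if and only if $Pv\in H$ for every member $v$ of every feasible family. If the condition fails, there is a gap with $K=2$.
\end{theorem}

\begin{proof}
Suppose the condition holds. Each member $v$ of a feasible family can be replaced by an anchored vector whose image under $P$ is $\pm Pv$. This preserves feasibility and the value. Proposition~\ref{prop:rotate} and Lemma~\ref{lem:family} give equality.

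Conversely, suppose that $h=Pv\notin H$ for some member $v$. The anchored vectors form the union of the polyhedral cones $\{v\ge0:\ Ev=0,\ \supp v\subseteq S\}$ over the finitely many supports $S$ of anchors. So $H$ is a closed cone that contains $0$ and satisfies $H=-H$. Hence $h\ne0$. By compactness of the unit sphere, there is $\gamma<1$ with $(h^Tx)^2\le\gamma\|h\|^2\|x\|^2$ for all $x\in H$.

Take $Q_1=0$ and $Q_2=hh^T-\gamma\|h\|^2I$. Then $F$ vanishes on $H$, so every proper feasible family has value $0$. The family containing $v$ has value at least $F(h)>0$.
\end{proof}

\begin{corollary}\label{cor:UPN}
Let $\Xi=\Xi_1\times\dots\times\Xi_n$ have its standard description, where each $\Xi_i$ is $\{0,1\}$, $[0,1]$, $\R_+$ or $\R$. If the moment constraints are \eqref{eq:UPN} and $\cP$ is nonempty, then $\val\eqref{CPP}=\val\eqref{P}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:family}, $\cP$ contains a finitely supported distribution. Replace it by the comonotone coupling of its marginals. By the rearrangement inequality no cross moment decreases, so the new distribution is in $\cP$. It has an atom $\bar\xi$ at which every coordinate takes its largest value. Lift this atom to an anchor $w$, choosing both variables of every unrestricted coordinate to be positive.

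Let $v$ be a member of a feasible family with $v_0=0$. All variables of the bounded coordinates vanish in $v$. If the variable of a coordinate with $\Xi_i=\R_+$ is positive in $v$, then $\Sigma_{ii}>0$, and so $\bar\xi_i>0$. Thus $\supp v\subseteq\supp w$. Now apply Proposition~\ref{prop:rotate} and Lemma~\ref{lem:family}.
\end{proof}

\subsection{Tightness and Optimal Order for One Cone}

Say that an element of $\widehat V$ has \emph{label} $k=(\alpha,\beta)$ if
\[
u_{i,a}=x_i\,\mathbb I\big(a=a_{t(i)}(k)\big),\qquad \bar u_{r,a}=\bar x_r\,\mathbb I(a=\beta)\qquad\text{for all }i,r,a.
\]

\begin{proposition}\label{prop:label}
\begin{enumerate}
\item Every element of $\widehat V$ has a label.
\item For every $k$, every $v\in V$ extends to an element of $\widehat V$ with label $k$.
\item At an element with label $k'$, we have $\Lambda^k=xx^T\,\mathbb I(k=k')$ for all $k$.
\end{enumerate}
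\end{proposition}

\begin{proof}
(i) If $x=0$, then $u=0$ and $\bar u=0$, and any label will do. Otherwise scale so that $\one^Tx=1$. All switch variables are then binary, and $R_t$ is the integer with digits $z^1_{t,j}$. By \eqref{S2}, $R_t\equiv R_0+tR_*\pmod q$ for $0\le t<d$. Let $k=(R_0\bmod q,\ R_*\bmod q)$.

If $u_{i,a}>0$, then \eqref{S3} forces every digit of $R_{t(i)}$ to agree with that of $a$. So $a=R_{t(i)}$, and since $a<q$ we get $a=a_{t(i)}(k)$. In the same way, $\bar u_{r,a}>0$ implies $a=\beta$. The definition of $x_i$ and \eqref{S1} now show that $k$ is a label.

(ii) Choose $x\ge0$ with $Tx=Pv$, and define $u$ and $\bar u$ by the label. Set the switches so that $R_t=a_t(k)\one^Tx$ and $R_*=\beta\one^Tx$. Set $\zeta^1_t=\one^Tx$ if $a_{t-1}(k)+\beta\ge q$, and $\zeta^1_t=0$ otherwise. Then \eqref{S1}--\eqref{S3} hold.

(iii) For $t(i)\ne t(j)$, \eqref{eq:two} gives $\Lambda^k_{ij}=x_ix_j\mathbb I(k=k')$. For $t(i)=t(j)$, it gives
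\[
u_{i,a_{t(i)}(k)}\,\bar u_{r(j),\beta}=x_i\,\bar x_{r(j)}\,\mathbb I(k=k').
\]
Subtracting the terms with $j'\ne j$ leaves $x_ix_j\mathbb I(k=k')$.
\end{proof}

\begin{theorem}\label{thm:one}
The programs \eqref{eq:generic} and \eqref{CPP1} have the same value. The block $\widehat Y$ has order
\[
m\le p+(n+3)\big(q+2\lceil\log_2q\rceil+3\big),
\]
where $q$ is the least prime with $q^2\ge K$. In the setting of Corollary~\ref{cor:UPN}, \eqref{P} therefore has an exact formulation over one completely positive cone of order $(1+o(1))n\sqrt K$ as $n,K\to\infty$. Its constraints are the moment constraints and one further linear equation.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:label}(iii) and \eqref{S1}, an element $\hat v\in\widehat V$ with label $k$ satisfies $\hat v^T\widehat Q\hat v=(Pv)^TQ_k(Pv)$.

Given a feasible $\widehat Y$, factor it and choose a label for each factor. Let $Y_k$ be the sum of $vv^T$ over the factors whose label is a copy of the $k$th piece. Then $\sum_kY_k=\widehat Y_{vv}$, and the objective values agree. Conversely, given feasible blocks $Y_k$, extend each factor of $Y_k$ by Proposition~\ref{prop:label}(ii) and sum the outer products.

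The bound on $m$ follows from \eqref{eq:order}, $qg\le N+q$ and $d\le N$. In Corollary~\ref{cor:UPN} we have $p\le2n+1$, and $q=(1+o(1))\sqrt K$ by the prime number theorem.
\end{proof}

The matching lower bound allows any semialgebraic feasible set, and any dependence of the objective on the pieces.

\begin{theorem}\label{thm:lower}
Fix $K$ and a support $\Xi$ as in Corollary~\ref{cor:UPN}. If $\Xi=\{0,1\}^n$, assume $K\le2^n/(n+1)^4$. Suppose that each $(\mu,\Sigma)$ feasible for \eqref{eq:UPN} is assigned a semialgebraic set $\mathcal S_{\mu,\Sigma}\subseteq\R^D$, and each list of $K$ pieces is assigned a vector $c\in\R^D$, in such a way that always
\[
\val\eqref{P}=\sup\{c^Ty:\ y\in\mathcal S_{\mu,\Sigma}\}.
\]
Then $D\ge K(n^2+n+2)/2$. In particular, if the variables are the entries of completely positive or positive semidefinite blocks of total order $m$, then $m\ge n\sqrt K$.
\end{theorem}

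\begin{proof}
Consider the monomials of degree at most two, other than the squares of binary coordinates. Their number is $\delta\ge(n^2+n+2)/2$. We find quadratics $\phi_k$ and sets $Z_k\subseteq\Xi$ of $\delta$ points, for $k\in[K]$, such that
\begin{enumerate}[label=(\alph*)]
\item every function on $Z_k$ is the restriction of a quadratic;
\item $\phi_k>\phi_{k'}$ on $Z_k$ whenever $k'\ne k$.
\end{enumerate}

Suppose first that some coordinate, say the first, is not binary. Put $\phi_k(\xi)=-(\xi_1-(k-\frac12)/K)^2$. The set $\{\xi\in\Xi:(k-1)/K<\xi_1<k/K\}$ is a product whose nonbinary factors are infinite, so the $\delta$ monomials are linearly independent on it. Choose for $Z_k$ a set of $\delta$ of its points on which they remain independent.

If $\Xi=\{0,1\}^n$, greedily choose $K$ points at pairwise Hamming distance at least five. This is possible because a ball of radius four has at most $(n+1)^4$ points. Let $Z_k$ be the ball of radius two about the $k$th point. Let $-\phi_k$ be the Hamming distance to that point, which is an affine function on the cube. Then (b) holds. For (a), complement coordinates so that the centre is $0$. The matrix of values of the monomials on $Z_k$ is then triangular with unit diagonal.

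By (b), the $Z_k$ are disjoint. Let $Z$ be their union. If the pieces are close enough to $\phi_1,\dots,\phi_K$, then $f$ equals the $k$th piece on $Z_k$. By (a), the vectors $(f(\xi))_{\xi\in Z}$ therefore fill a nonempty open subset of $\R^{K\delta}$.

For $(\mu,\Sigma)=(\xi,\xi\xi^T)$, the only feasible distribution is the point mass at $\xi$, so $\val\eqref{P}=f(\xi)$. Consider the map
\[
c\ \longmapsto\ \Big(\sup\{c^Ty:\ y\in\mathcal S_{\xi,\xi\xi^T}\}\Big)_{\xi\in Z}
\]
on the subset of $\R^D$ where it is finite. It is semialgebraic by the Tarski--Seidenberg theorem, and its image contains the open set above. A semialgebraic map cannot increase dimension \cite[Theorem 2.8.8]{BCR}, so $D\ge K\delta$.

Blocks of total order $m$ have at most $m(m+1)/2$ distinct entries. Thus $m(m+1)\ge Kn(n+1)\ge n\sqrt K(n\sqrt K+1)$, which gives $m\ge n\sqrt K$.
\end{proof}

\section{Numerical Examples}\label{sec:num}

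The values in this section are exact calculations, and no solver is involved.

\subsection{The Role of the Parameter}

In the instance of Lemma~\ref{lem:gap}, the anchors are multiples of the vectors $h_z$ with $|z|$ odd. They satisfy $w_0/\one^Tw=|z|/(|z|+3)\ge1/4$. So \eqref{CPPe} with $\epsilon=1/4$ returns the true value $0$, whereas \eqref{CPP} returns $1/6$.

Truncating the support has a different effect. Take $\Xi=\R$, mean $0$, variance $1$ and $f(\xi)=\max\{0,\xi^2-1\}$. The expected loss is $1-\E\min\{\tilde\xi^2,1\}$. On $[-\rho,\rho]$ with $\rho\ge1$ its maximum is $1-\rho^{-2}$, so no truncation gives the true value $1$. By Theorem~\ref{thm:main}, \eqref{CPPe} gives it for a fixed positive $\epsilon$.

A doubly exponentially small $\epsilon$ can be necessary. On $\R^n_+$ impose $\E[\tilde\xi_1]\ge2$ and $\E[\tilde\xi_{i+1}]\ge\E[\tilde\xi_i^2]$ for $i<n$. Feasible distributions exist, and all of them have $\E[\tilde\xi_n]\ge2^{2^{n-1}}$. The vectors $w$ in \eqref{CPPe} describe one with $\tilde\xi_n\le1/\epsilon$, which forces $\epsilon\le2^{-2^{n-1}}$.

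\subsection{Orders of the Cones}

Table~\ref{tab} compares the total order in \cite{UPN} with formula \eqref{eq:order} applied to \eqref{CPP}.

\begin{table}[ht]
\centering
\caption{Total order of the completely positive blocks under the constraints \eqref{eq:UPN}.}\label{tab}
\medskip
\begin{tabular}{|rr|rr|rr|r|}
\hline
&&\multicolumn{2}{c|}{$\Xi=\{0,1\}^n$}&\multicolumn{2}{c|}{$\Xi=\R^n_+$}&Lower bound\\
$n$&$K$&\cite{UPN}&\eqref{CPP1}&\cite{UPN}&\eqref{CPP1}&$n\sqrt K$\\
\hline
30&9&549&210&279&180&90\\
30&49&2989&380&1519&350&210\\
100&961&193161&3807&97061&3707&3100\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}

The largest expected maximum of quadratics has an exact completely positive formulation for every mixed-binary polyhedral support and every convex restriction on two moments. For rational data with linear moment constraints it has polynomial size and needs no regularity assumption. In the setting of \cite{UPN}, the least possible total order is asymptotically $n\sqrt K$, within the model and range of Theorem~\ref{thm:lower}.

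These results concern exactness and size. We do not claim that one large block is faster to solve than many small ones, or that its doubly nonnegative relaxation is as strong. For support $\R^n$, the semidefinite program of \cite{UPN} remains the natural computational choice. We leave open whether the set of moment matrices of distributions on $\R^n_+$, without taking its closure, has a polynomial-size completely positive lift. Such a lift would remove the parameter $\epsilon$ on this support for arbitrary real data.

\end{document}
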